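\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{samplingscheme}{Sampling Scheme}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ph}{\widehat{p}}
\newcommand{\kb}{\bar{\kappa}}

\begin{document}

\title{Particle Markov chain Monte Carlo without process noise or hyperbolicity: an extended space approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Particle Markov chain Monte Carlo degenerates when the state equation is chaotic and nearly deterministic. We construct an extended space in which the filter is run with artificial noise and the selected path is then replaced by a nearby trajectory of the true model. The likelihood estimate is unbiased and the sampler targets the exact posterior. We bound its cost for bounded smooth dynamics in a fixed dimension $d$, with regular initial and observation densities and data drawn from the model. No process noise, mixing or hyperbolicity is required. Mean error of order $\delta$ is reached with a number of particles polynomial in the series length $T$, in $1/\delta$, and in the upper $\delta$-quantile $\kb$ of a shadowing condition number. At fixed accuracy the cost is subexponential in $T$ whenever finite Lyapunov exponents exist, which covers smooth Hamiltonian systems on compact energy regions. It is polynomial in $T$ for the Lorenz equations near the classical attractor, either with unknown parameters and no process noise, or with known parameters and bounded additive noise of any scale in $[0,1]$. Our bound grows as $\kb^{2d}$. For $d\ge2$, every method that accesses time-varying dynamics by point evaluations can be forced to make $\kb^{(d-1)/2-o(1)}$ of them.
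\end{abstract}

\section{Introduction}

This paper concerns Bayesian inference for nonlinear state space models whose process noise is small, singular or absent. The aim is an exact method whose cost stays under control as the noise vanishes, under conditions that do not restrict the qualitative behaviour of the dynamics. The starting point is the extended space construction of Carter, Mendes and Kohn \cite{cmk}.

Particle Markov chain Monte Carlo (MCMC) \cite{adh} selects a trajectory from the output of a particle filter. Building on the smoother of \cite{bg}, Carter, Mendes and Kohn show that one need not stop at that output. They move the selected states to new values, and they preserve the posterior by placing the reversed moves in the target distribution. Their construction assumes positive transition densities. With an invertible map and no noise, $x_{t+1}$ determines $x_t$ and their moves do nothing. Their Lemma 2 also shows that the acceptance probability depends on the filter alone, so the moves cannot repair a poor likelihood estimate. Lindsten et al.\ \cite{lbss} treat degenerate transitions by moving several states together, which requires enough noise to join a past state to a future one. Degenerate observation noise is a separate problem; see \cite{zh}.

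Chaotic dynamics with little noise have long been a hard case. Berliner \cite{berliner} describes the extreme irregularity of the likelihood, and Wood \cite{wood} avoids it by passing to summary statistics. Fasiolo, Pya and Wood \cite{fpw} document the failure of particle likelihood estimates as the noise decreases. Without noise, resampling only duplicates particles, so a filter examines at most $N$ of the exponentially many trajectories that the data can distinguish. For uniformly hyperbolic systems there are results on consistency \cite{mmnp} and on filter stability \cite{okb}, but these do not bound the cost of computation.

Two practical remedies are common. One adds artificial noise, or jitter, to the particles \cite{gss,lw}, and thereby changes the model. The other is shadowing, which corrects an approximate trajectory to a nearby true one \cite{cp,fs}. Du and Smith \cite{ds} use this idea to find states of high likelihood. Shadowing does not by itself give the right distribution, and Chandramoorthy and Wang \cite{cw} show that infinitely long shadowing trajectories can be almost surely atypical.

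We combine the two remedies in an extended space. The filter runs on the jittered model, shadowing generates the new states, and the reversed move appears in the target. The resulting sampler is exact for every data set. Its cost on data from the model is controlled by a single number, the norm of a right inverse of the linearised state equation (Theorem \ref{th:main}). Sensitivity to initial conditions does not make this number large. It becomes large when a direction is first contracted and later expanded. For additive noise, its value in the noise-free model controls the cost at every noise level (Theorem \ref{th:noise}). We deduce a subexponential bound for systems with Lyapunov exponents (Theorem \ref{th:lyap}) and a polynomial bound for the Lorenz equations (Theorem \ref{th:lorenz}). We are not aware of earlier bounds of either kind for posterior sampling. Theorem \ref{th:lower} shows that a power of the condition number, with exponent proportional to the dimension, is unavoidable for black-box dynamics.

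Several ingredients are borrowed. The condition number and its bound by triangularisation come from numerical shadowing \cite{cp}, and its link with fluctuating growth rates is discussed in \cite{sgy}. Solving an equation and weighting by a Jacobian is the principle of implicit sampling \cite{ct} and of randomize-then-optimize \cite{rto}. We also use defensive importance sampling \cite{hest}. The results are complexity bounds with large exponents, and we make no claim about speed in practice.

Section \ref{s:gen} sets up the model, the algorithms and the extended target. Section \ref{s:est} states the sampling schemes and the cost bounds. Section \ref{s:ex} treats the examples and the lower bound. All proofs are collected in the Appendix.

\section{Generating the states}\label{s:gen}

We write $|\cdot|$ for the Euclidean norm, also on whole paths, and $\|\cdot\|$ for the operator norm. The total variation distance is $\|\mu-\nu\|_{TV}=\sup_H|\mu(H)-\nu(H)|$.

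\subsection{State Space Model}

Let $T\ge2$. The states lie in $\R^d$ and satisfy
\begin{equation}\label{eq:model}
X_1\sim f_1,\qquad X_t=\Phi_t(X_{t-1},E_t),\qquad Y_t\mid X_t\sim g_t(\cdot\mid X_t).
\end{equation}
The disturbances $E_2,\dots,E_T$ are independent and have arbitrary distributions from which we can sample. They may be constant. We write $x=x_{1:T}$, $e=e_{2:T}$, $y=y_{1:T}$ and $g(y\mid x)=\prod_tg_t(y_t\mid x_t)$. The likelihood is $p(y)$, and $\pi$ is the posterior distribution of $(X,E)$ given $y$.

\begin{assumption}\label{as}
There are constants $R,\Lambda\ge1$ with the following properties, where $\X=\{u\in\R^d:|u|\le R+1\}$.
\begin{description}
\item[(a)] For all $t$ and $e_t$, the map $\Phi_t(\cdot,e_t)$ is bounded by $R$ on $\R^d$. Its Jacobian matrix $\partial\Phi_t(\cdot,e_t)$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz.
\item[(b)] The density $f_1$ vanishes for $|u|>R$, and $\int\sup_{|v|\le h}|f_1(u+v)-f_1(u)|\,du\le\Lambda h$ for $h\le1$.
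\item[(c)] The densities $g_t$ are positive, and $|g_t(y_t\mid u)-g_t(y_t\mid v)|\le|u-v|\,\bar g_t(y_t)$ for $u,v\in\X$, where $\int\bar g_t(y_t)\,dy_t\le\Lambda$.
\end{description}
\end{assumption}

A smooth map whose trajectories stay in a compact set satisfies (a) after a cutoff away from that set. Part (b) allows compactly supported Lipschitz densities and uniform densities on boxes. Part (c) allows Gaussian, Poisson and binomial observations with smooth mean functions. The letter $C$ denotes constants that depend only on $d$, $R$ and $\Lambda$, unless we say otherwise.

For fixed $e$, define the residuals of any path $x\in\R^{dT}$ and their Jacobian matrix by
\[
F(x)=\bigl(x_t-\Phi_t(x_{t-1},e_t)\bigr)_{t=2}^T,\qquad
L(x)v=\bigl(v_t-\partial\Phi_t(x_{t-1},e_t)v_{t-1}\bigr)_{t=2}^T .
\]
The trajectories of the model are the zeros of $F$. The matrix $L(x)$ has full row rank. Its pseudoinverse defines the \emph{condition number}
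\begin{equation}\label{eq:kappa}
\kappa(x,e)=\|L(x)^+\| .
\end{equation}
This is the least $\kappa$ such that every equation $L(x)v=\eta$ has a solution with $|v|\le\kappa|\eta|$. Since $v_1$ is free, an unstable direction can be solved backwards in time. For a scalar map with constant slope $1/2$ or $2$ we have $\kappa\le2$, and for slope $1$ we have $\kappa\le T$.

\subsection{Sequential Monte Carlo algorithm}

The method has three tuning constants: the number of particles $N$, a threshold $k\ge1$ and a jitter radius $\sigma>0$. We always require
\begin{equation}\label{eq:tau}
\tau:=k^2T^{3/2}\sigma\le\frac1{128\Lambda}.
\end{equation}
The \emph{jittered model} is
\[
Z_1\sim m,\qquad Z_t=\Phi_t(Z_{t-1},E_t)+\eta_t,\qquad Y_t\mid Z_t\sim g_t(\cdot\mid Z_t).
\]
Here the $\eta_t$ are independent and uniform on the ball of radius $\sigma$, and $m$ is the density proportional to $f_1+\sigma1_{\X}$. The jittered states lie in $\X$, and $|F(Z)|\le\sigma\sqrt T$. We write $p_\sigma(y)$ for the likelihood of this model. Algorithm \ref{al:smc} is its bootstrap filter, with $i$ ranging over $1,\dots,N$.

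\begin{algorithm}[Sequential Monte Carlo]\label{al:smc}\
\begin{description}
\item[Step 1] Draw $z_1^i\sim m$ independently.
\item[Step 2] For $t=2,\dots,T$, and independently over $i$, draw an ancestor $j$ with probability proportional to $g_{t-1}(y_{t-1}\mid z_{t-1}^j)$, draw $e_t^i$ and $\eta_t^i$, and set $z_t^i=\Phi_t(z_{t-1}^j,e_t^i)+\eta_t^i$.
\item[Step 3] Select $i$ with probability proportional to $g_T(y_T\mid z_T^i)$. Return its ancestral path $(z,e)$ and
\[
\ph_\sigma=\prod_{t=1}^T\frac1N\sum_{i=1}^Ng_t(y_t\mid z_t^i).
\]
\end{description}
\end{algorithm}

We use the standard unbiasedness property of this algorithm \cite{dm,adh}. For every $y$ and every $\psi\ge0$,
\begin{equation}\label{eq:unb}
\E\bigl[\ph_\sigma\,\psi(z,e)\bigr]=\E\bigl[g(y\mid Z)\,\psi(Z,E)\bigr],
\end{equation}
where $(Z,E)$ on the right follows the jittered prior.

\subsection{Shadowing step to generate states}

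The equation $F(x)=0$ leaves $d$ degrees of freedom. We fix them by $d$ random linear conditions, so that no stable or unstable directions have to be identified. Let $B$ be a $d\times dT$ matrix of standard Gaussian variables, independent of each other and of everything else. Given $e$ and $B$, put
\[
A(x)=\begin{pmatrix}B\\L(x)\end{pmatrix},\qquad K(x)=\|A(x)^{-1}\|,\qquad
\chi(x)=\min\bigl\{1,(2-K(x)/k)_+\bigr\},
\]
with $K=\infty$ for a singular matrix. Thus $\chi=1$ when $K\le k$, and $\chi=0$ when $K\ge2k$. Let $r=1/(8\Lambda k)$.

\begin{lemma}\label{le:shadow}
Suppose that Assumption \ref{as} and \eqref{eq:tau} hold, and fix $e$ and $B$.
\begin{description}
\item[(i)] If $K(u)\le4k$ and $|\eta-F(u)|\le\sigma\sqrt T$, then exactly one path $v$ within distance $r$ of $u$ satisfies $Bv=Bu$ and $F(v)=\eta$. It obeys $|v-u|\le8k\sigma\sqrt T\le r/2$.
\item[(ii)] Fix $\eta$ with $|\eta|\le\sigma\sqrt T$, and let $z$ be the path with first state $z_1$ and residuals $\eta$. When $K(z)\le4k$, let $S(z)$ be the solution in (i) with $u=z$ and zero residuals. When also $\chi(S(z))>0$, let
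\[
J(z)=\frac{|\det A(z)|}{|\det A(S(z))|}.
\]
Then $J(z)\le1+C\tau$. For every $\varphi\ge0$,
\begin{equation}\label{eq:cov}
\int\chi(x)\varphi(x)\,dx_1=\int\chi(S(z))\varphi(S(z))J(z)\,dz_1 .
\end{equation}
On the left, $x$ is the trajectory starting at $x_1$. On the right, the integrand is zero where $J$ is undefined.
\end{description}
\end{lemma}

\begin{algorithm}[Generating the states]\label{al:gen}\
\begin{description}
\item[Step 1] Run Algorithm \ref{al:smc} to obtain $(z,e)$ and $\ph_\sigma$, and draw $B$.
\item[Step 2] If $K(z)\le4k$, compute $x=S(z)$. If also $\chi(x)>0$, set
\begin{equation}\label{eq:rho}
\rho=\chi(x)J(z)\frac{f_1(x_1)\,g(y\mid x)}{m(z_1)\,g(y\mid z)} .
\end{equation}
In all other cases set $\rho=0$. Put $w=\ph_\sigma\rho$.
\item[Step 3] Draw $(x',e')$ from the prior of model \eqref{eq:model}. Put $w'=\{1-\chi(x')\}g(y\mid x')$, where $\chi$ is computed from $e'$ and $B$.
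\item[Step 4] Return $\ph=w+w'$ and a path $(\tilde x,\tilde e)$. This path is $(x,e)$ with probability $w/\ph$, taken as zero if $\ph=0$, and is $(x',e')$ otherwise.
\end{description}
\end{algorithm}

Step 3 accounts for the ill-conditioned trajectories. It makes the method exact even when $k$ is badly chosen.

\begin{remark}
We count real arithmetic operations, random draws, and evaluations of $f_1$, $g_t$, $\Phi_t$ and $\partial\Phi_t$. The filter costs $O(NT)$. The path $S(z)$ is the limit of an iteration whose error halves at each step. The remaining steps therefore cost a polynomial in $T$ for each binary digit of accuracy, and they are performed once per run. Statements of exactness refer to the exact limit.
\end{remark}

\subsection{Distributions on the extended space}

Let $\Psi$ be the joint distribution of all variables generated by Algorithm \ref{al:gen}. Define the extended target $\Pi$ by
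\begin{equation}\label{eq:Pi}
\frac{d\Pi}{d\Psi}=\frac{\ph}{p(y)} .
\end{equation}

\begin{lemma}\label{le:exact}
Suppose that Assumption \ref{as} and \eqref{eq:tau} hold. For every $y$ and every $N\ge1$, the estimate $\ph$ is unbiased for $p(y)$, and $(\tilde x,\tilde e)$ has distribution $\pi$ under $\Pi$.
\end{lemma}

\begin{remark}
The target can be read in the same way as the one in \cite{cmk}. Start from a posterior draw $(x,e)$ and a matrix $B$. With probability $\chi(x)$, draw the jitter, run the shadowing step in reverse to obtain $z$, and fill in the other particles by conditional sequential Monte Carlo. Otherwise the posterior draw plays the part of $(x',e')$. The difference from \cite{cmk} is that the move connects two models whose path distributions may be mutually singular.
\end{remark}

The next lemma bounds the distance between $\Psi$ and $\Pi$, averaged over the data.

\begin{lemma}\label{le:error}
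Suppose that Assumption \ref{as} and \eqref{eq:tau} hold, and let $Y$ be drawn from model \eqref{eq:model}. Then
\[
\E\left|\frac{\ph}{p(Y)}-1\right|\le4\Pr\{K(X)>k\}+C\tau+\frac{CT}{\sqrt{N\sigma^d}},
\]
where the probability refers to the prior of $(X,E)$ and to $B$.
\end{lemma}

\section{Estimation for State Space Models}\label{s:est}

\subsection{Smoothing}

One run of Algorithm \ref{al:gen} gives an approximate posterior draw. The following independent Metropolis-Hastings sampler, started from such a run, removes the remaining error.

\begin{samplingscheme}[Smoothing]\label{ss:smooth}
Given $(\tilde x,\tilde e,\ph)$:
\begin{description}
\item[Step 1] Run Algorithm \ref{al:gen} to obtain $(\tilde x^*,\tilde e^*,\ph^{\,*})$.
\item[Step 2] Accept with probability $\min\{1,\ph^{\,*}/\ph\}$, taken as one if $\ph=0$.
\end{description}
\end{samplingscheme}

\subsection{Inference for parameters}

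A parameter $\theta$ can be appended to the state as a constant coordinate, provided that the enlarged model satisfies Assumption \ref{as}. This creates no new difficulty, because we do not need process noise. Sampling Scheme \ref{ss:smooth} then draws the parameter and the states jointly. Solving the parameter rows of $Lv=\eta$ first shows that the enlarged condition number is at most $T+(1+\Lambda T)\kappa$.

One can also use particle marginal Metropolis-Hastings, with prior density $p(\theta)$ and proposal density $q$. By Lemma \ref{le:exact}, its invariant distribution has the joint posterior as a marginal.

\begin{samplingscheme}[Parameters]\label{ss:par}
Given $(\theta,\tilde x,\tilde e,\ph)$:
\begin{description}
\item[Step 1] Draw $\theta^*\sim q(\cdot\mid\theta)$ and run Algorithm \ref{al:gen} at $\theta^*$.
\item[Step 2] Accept with probability $\min\bigl\{1,\ \ph^{\,*}p(\theta^*)q(\theta\mid\theta^*)/[\,\ph\,p(\theta)q(\theta^*\mid\theta)]\bigr\}$.
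\end{description}
\end{samplingscheme}

\subsection{Ergodicity and cost}

\begin{theorem}\label{th:main}
Suppose that Assumption \ref{as} holds. Let $0<\delta<1$ and $\kb\ge1$ satisfy
\begin{equation}\label{eq:quant}
\Pr\{\kappa(X,E)>\kb\}\le\delta
\end{equation}
under the prior. There are constants $C_1,C_2,C_3$, depending only on $d$, $R$ and $\Lambda$, such that the choices
\begin{equation}\label{eq:N}
k=\frac{C_1\kb\sqrt T}{\delta^{3/2}},\qquad
\sigma=\frac{\delta}{C_2k^2T^{3/2}},\qquad
N\ge\frac{C_3T^2}{\delta^2}\left(\frac{\kb^2T^{5/2}}{\delta^4}\right)^{d}
\end{equation}
give the following, with means taken over data drawn from the model.
\begin{description}
\item[(i)] The unbiased estimate $\ph$ satisfies $\E|\ph/p(Y)-1|\le10\delta$.
\item[(ii)] The path returned by Algorithm \ref{al:gen}, and every later iterate of Sampling Scheme \ref{ss:smooth}, has mean total variation distance at most $5\delta$ from $\pi$. For every $y$, the distance tends to zero as the number of iterations grows.
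\item[(iii)] The mean stationary acceptance rate of Sampling Scheme \ref{ss:smooth} is at least $1-10\delta$. If Assumption \ref{as} holds uniformly in $\theta$ and \eqref{eq:quant} holds under the joint prior, then the mean stationary acceptance rate of Sampling Scheme \ref{ss:par} is at most $10\delta$ below that of the sampler with the exact likelihood.
\end{description}
\end{theorem}

\begin{remark}
Condition \eqref{eq:quant} can be checked without any theory of the dynamics. Simulate $n$ paths from the prior, and let $\kb$ be the maximum of one and their condition numbers. Then \eqref{eq:quant} holds with confidence at least $1-(1-\delta)^n$.
\end{remark}

\begin{remark}
Exactness holds for all data, but the cost bound is an average under the model. It gives no guarantee for data that the model makes very unlikely.
\end{remark}

The condition number in Theorem \ref{th:main} is evaluated along noisy paths. For additive noise it is enough to know it without noise.

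\begin{theorem}\label{th:noise}
Consider the models $X_t=\Phi_t(X_{t-1})+\varepsilon\xi_t$ for $0\le\varepsilon\le1$, where $|\xi_t|\le1$ and $\xi_t$ has a density bounded by $\Lambda$. Suppose that they all satisfy Assumption \ref{as} with the same constants, and that \eqref{eq:quant} holds at $\varepsilon=0$. Then, for each $\varepsilon$, either Algorithm \ref{al:gen} or the ordinary bootstrap filter satisfies parts (i) and (ii) of Theorem \ref{th:main} with the error bounds doubled. The number of particles is as in \eqref{eq:N}, with a constant that does not depend on $\varepsilon$.
\end{theorem}

\section{Examples}\label{s:ex}

\subsection{Bounding the condition number}

Along a trajectory, choose orthonormal bases in which every matrix $\partial\Phi_t$ is upper triangular. Successive QR factorisations give such bases from any initial basis. Let $a_{t,i}$ be the $i$th diagonal entry at time $t$, and put
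\[
P_i(s,t)=\prod_{j=s+1}^t|a_{j,i}|,\qquad
\Gamma_i=\min\Bigl\{\max_{1\le s\le t\le T}P_i(s,t),\ \max_{1\le s\le t\le T}P_i(s,t)^{-1}\Bigr\}.
\]
A direction that never expands, or never contracts, has $\Gamma_i=1$.

\begin{lemma}\label{le:qr}
Under Assumption \ref{as}, $\kappa\le\prod_{i=1}^d(1+\Lambda T\Gamma_i)$.
\end{lemma}

\subsection{Systems with Lyapunov exponents}

We say that an infinite trajectory \emph{has Lyapunov exponents} if, for some choice of these bases, $t^{-1}\log P_i(1,t)$ has a finite limit for each $i$. The limits may be zero and may vary between trajectories.

\begin{theorem}\label{th:lyap}
Suppose that Assumption \ref{as} holds with the same constants for all $T$, and that almost every trajectory has Lyapunov exponents. Then, for each fixed $\delta$, Theorem \ref{th:main} applies with $N=e^{o(T)}$.

The hypothesis on trajectories holds for a single noise-free map $\Phi$ if the initial distribution is absolutely continuous with respect to an invariant probability measure, carried by a compact set on which $\partial\Phi$ is invertible.
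\end{theorem}

By Liouville's theorem this covers every smooth Hamiltonian flow observed at equally spaced times and started in a compact energy region $\{H\le h\}$. Regular and chaotic motion may coexist in any way.

\subsection{The Lorenz equations}

Let $\Phi^\theta$ be the flow, over a fixed observation interval, of
\[
\dot u_1=\theta_1(u_2-u_1),\qquad\dot u_2=u_1(\theta_2-u_3)-u_2,\qquad\dot u_3=u_1u_2-\theta_3u_3 .
\]
At $\theta^0=(10,28,8/3)$ the flow has a robust strange attractor \cite{tucker}. The attractor contains an equilibrium and is not uniformly hyperbolic. We cut the map off smoothly outside a neighbourhood of a compact trapping region, which leaves the noise-free trajectories considered below unchanged. The observation densities are any that satisfy Assumption \ref{as}(c) uniformly in $t$. An example is one coordinate observed with Gaussian error.

\begin{theorem}\label{th:lorenz}
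There are neighbourhoods $U$ of the attractor and $\Theta$ of $\theta^0$ with the following properties. Fix $\delta$, and assume that the initial densities satisfy Assumption \ref{as}(b).
\begin{description}
\item[(i)] Let $(X_1,\theta)$ have a density on $U\times\Theta$, and let $X_t=\Phi^\theta(X_{t-1})$. There is $a<\infty$ such that, for all $T\ge2$, Theorem \ref{th:main} applies to the joint posterior of $\theta$ and the path with $N\le T^a$.
\item[(ii)] Let $\theta\in\Theta$ be known, let $X_1$ have a density on $U$, and add noise as in Theorem \ref{th:noise}. There is $a<\infty$ such that Theorem \ref{th:noise} applies with $N\le T^a$ for all $T\ge2$ and all $\varepsilon\in[0,1]$.
\end{description}
The exponent $a$ may depend on the model and on $\delta$.
\end{theorem}

\subsection{Models that are hard for every method}

The last example shows that the dependence on $\kb$ in \eqref{eq:N} belongs to the problem. The exponents in the upper and lower bounds are both linear in $d$, although they do not match.

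\begin{theorem}\label{th:lower}
Let $d\ge2$. For each integer $n\ge1$ there is a finite family of noise-free, time-varying models with the following properties. They satisfy Assumption \ref{as} with constants depending only on $d$, and they differ only in the maps $\Phi_t$. They have $T=O(n^3)$, and every trajectory starting in the support of $f_1$ has $\kappa\le\kb=4^{n+o(n)}$.

Suppose that a randomised algorithm receives $Y$ and evaluates the maps and their derivatives at no more than $\ell$ points. If its output has mean total variation distance at most $1/4$ from the posterior for every member of the family, then
\[
\ell\ge2^{n(d-1)-1}-1=\kb^{(d-1)/2-o(1)} .
\]
\end{theorem}

\appendix
\section{Proofs of lemmas and theorems}

\begin{proof}[Proof of Lemma \ref{le:shadow}]
The nonzero blocks of $A(u)-A(v)$ lie in distinct block rows and columns. Hence $\|A(u)-A(v)\|\le\Lambda|u-v|$, and the least singular value $1/K$ is $\Lambda$-Lipschitz. Let $G(v)=(Bv,F(v))$, whose Jacobian matrix is $A(v)$.

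For part (i), consider the map
\[
v\longmapsto v-A(u)^{-1}\{G(v)-(Bu,\eta)\}
\]
on the closed ball of radius $r$ about $u$. Its derivative has norm at most $4k\Lambda r=1/2$. It moves $u$ by at most $4k\sigma\sqrt T$, which is at most $r/4$ by \eqref{eq:tau}. It is therefore a contraction of the ball into itself, and its unique fixed point lies within $8k\sigma\sqrt T$ of $u$.

For part (ii), let $O$ be the open set of $x_1$ whose trajectory has $K(x)<2k$. For $x_1\in O$, part (i) gives a unique $z$ within distance $r$ of $x$ with $Bz=Bx$ and $F(z)=\eta$. Then
\[
1/K(z)\ge1/(2k)-\Lambda r>1/(4k),
\]
so $S(z)$ is defined, and $S(z)=x$ by uniqueness. Conversely, suppose that $F(z)=\eta$, $K(z)\le4k$ and $K(S(z))<2k$. Uniqueness shows that $z$ arises from $S(z)$ in the way just described. A path is determined by its first state and its residuals. Thus $x_1\mapsto z_1$ is a bijection from $O$ onto the set where $J$ is defined. It is $C^1$ by the implicit function theorem, since $z$ is interior to the ball and $A(z)$ is invertible.

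The map $z\mapsto(z_1,F(z))$ is triangular with unit Jacobian determinant. In these coordinates $G$ takes the form $(z_1,\eta)\mapsto(\beta_\eta(z_1),\eta)$, so $|\det\partial\beta_\eta(z_1)|=|\det A(z)|$. Differentiating $\beta_\eta(z_1)=\beta_0(x_1)$ gives $dx_1=J(z)\,dz_1$, which proves \eqref{eq:cov}. Finally,
\[
\|A(x)^{-1}A(z)-I\|\le2k\Lambda\cdot8k\sigma\sqrt T=16\Lambda\tau/T,
\]
so $J\le(1+16\Lambda\tau/T)^{dT}\le1+C\tau$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:exact}]
Let $\varphi\ge0$, and write $x=S(z)$. By \eqref{eq:unb} and \eqref{eq:rho},
\[
\E[w\,\varphi(x,e)]=\E\int\chi(x)J(z)f_1(x_1)g(y\mid x)\varphi(x,E)\,dz_1,
\]
where the expectation on the right is over $E$, $\eta$ and $B$. No mass is lost in cancelling $m(z_1)$, because $f_1(x_1)>0$ and $|x_1-z_1|\le r<1$ imply $m(z_1)>0$. Formula \eqref{eq:cov} now gives
\begin{equation}\label{eq:w}
\E[w\,\varphi(x,e)]=\E[\chi(X)g(y\mid X)\varphi(X,E)].
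\end{equation}
Step 3 gives the same identity for $w'\varphi(x',e')$ with $1-\chi$ in place of $\chi$. Adding the two and using Step 4, we obtain $\E[\ph\,\varphi(\tilde x,\tilde e)]=p(y)\int\varphi\,d\pi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:error}]
\emph{Error of the filter.} Consider any model with states in $\X$, observation densities $g_t$, and transition densities bounded by a number $Q$. Write $p_0$ for its likelihood and $\ph_0$ for the bootstrap estimate. We claim that
\begin{equation}\label{eq:pf}
\int\E|\ph_0-p_0(y)|\,dy\le CT\sqrt{Q/N}.
\end{equation}
Let $h_t(u)$ be the density of $y_{t:T}$ given that the state at time $t$ is $u$, and let $h_t^*=\sup_{u\in\X}h_t(u)$. Assumption \ref{as}(c) gives $\int\sup_{u\in\X}g_t(y_t\mid u)\,dy_t\le1+\Lambda(R+1)$. For $t<T$ we have
\[
h_t^*\le Q\,\sup_{u\in\X}g_t(y_t\mid u)\int_{\X}h_{t+1}(v)\,dv .
\]
Hence $\int h_t^*\,dy_{t:T}\le CQ$. The same holds for $t=T$, since $Q\operatorname{vol}(\X)\ge1$.

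Fix $y$. Let $H_t$ be the product of the first $t$ factors of $\ph_0$, with $H_0=1$, and put
\[
M_0=p_0(y),\qquad M_t=H_{t-1}\frac1N\sum_ih_t(z_t^i).
\]
Given the past, the particles at time $t$ are independent with a common distribution $\nu_t$, and $H_{t-1}\nu_t(h_t)=M_{t-1}$. So $M_t$ is a martingale ending at $\ph_0$. Its conditional variance at time $t$ is at most
\[
H_{t-1}^2\,\nu_t(h_t^2)/N\le h_t^*H_{t-1}M_{t-1}/N .
\]
Since $\E H_{t-1}=p_0(y_{1:t-1})$ and $\E M_{t-1}=p_0(y)$, the Cauchy--Schwarz inequality gives
\[
\E|M_t-M_{t-1}|\le N^{-1/2}\{h_t^*\,p_0(y_{1:t-1})\}^{1/2}\,p_0(y)^{1/2}.
\]
Integrate over $y$ and use Cauchy--Schwarz again. As $h_t^*$ depends only on $y_{t:T}$, the result is at most $\sqrt{CQ/N}$. Summing over $t$ proves \eqref{eq:pf}. For the jittered model we may take $Q=C\sigma^{-d}$, whatever the distribution of $E_t$.

\emph{Error of the shadowing step.} Let $\E_\sigma$ denote expectation over $B$ and over $(Z,E,Y)$ from the jittered model, and let $b=\Pr\{K(X)>k\}$. Integrating \eqref{eq:w} over $y$ with $\varphi=1$ gives $\E_\sigma\rho=\E\chi(X)\ge1-b$.

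Where $\rho>0$, all $x_t$ and $z_t$ lie in $\X$, and $\sum_t|x_t-z_t|\le8k\sigma T\le8\tau$. On this set Assumption \ref{as}(c) gives $\int|g(y\mid x)-g(y\mid z)|\,dy\le8\Lambda\tau$. Also
\begin{equation}\label{eq:f1}
\chi(x)J(z)f_1(x_1)\le(1+C\tau)\{f_1(z_1)+\omega(z_1)\},
\end{equation}
where $\omega(u)=\sup_{|v|\le8\tau}|f_1(u+v)-f_1(u)|$ has integral at most $8\Lambda\tau$. Since $\sigma\le\tau$, we have $m\ge(1-C\tau)f_1$. Now use
\[
(\rho-1)_+\,m(z_1)g(y\mid z)\le\{\chi Jf_1(x_1)-m(z_1)\}_+\,g(y\mid x)+m(z_1)\,|g(y\mid x)-g(y\mid z)|,
\]
and integrate over $y$ and then over $z_1$. This gives $\E_\sigma(\rho-1)_+\le C\tau$, and so
\[
\E_\sigma|\rho-1|=2\E_\sigma(\rho-1)_++1-\E_\sigma\rho\le b+C\tau .
\]

\emph{Combining the errors.} We have $|\ph-\ph_\sigma|\le\ph_\sigma|\rho-1|+w'$ and $\int\E w'\,dy\le b$. By \eqref{eq:unb},
\[
\int\E|\ph-\ph_\sigma|\,dy\le2b+C\tau .
\]
Both estimates are unbiased, so $\int|p(y)-p_\sigma(y)|\,dy$ obeys the same bound. The quantity in the lemma equals $\int\E|\ph-p(y)|\,dy$. The triangle inequality and \eqref{eq:pf} complete the proof.
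\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Fix a trajectory, and let the columns of $V$ be an orthonormal basis of the $d$-dimensional kernel of $L$. The system $Bv=c$, $Lv=\eta$ has the solution
\[
v=L^+\eta+V(BV)^{-1}(c-BL^+\eta).
\]
Hence $K\le\kappa+\|(BV)^{-1}\|(1+\|B\|\kappa)$. Markov's inequality for the squared Frobenius norm gives $\|B\|\le d\sqrt{2T/\delta}$ outside an event of probability $\delta/2$.

The matrix $BV$ is $d\times d$ standard Gaussian. The norm of a row of its inverse is the reciprocal of the distance from one column of $BV$ to the span of the others. That distance is the absolute value of a standard Gaussian variable, so it is below $\delta/(2d)$ with probability at most $\delta/(2d)$. Thus $\|(BV)^{-1}\|\le2d^{3/2}/\delta$ outside an event of probability $\delta/2$. For a suitable $C_1$ it follows that $\Pr\{K(X)>k\}\le2\delta$.

We have $\tau=\delta/C_2$. Choose $C_2$, and then $C_3$, so that \eqref{eq:tau} holds and the last two terms in Lemma \ref{le:error} are each at most $\delta$. This proves (i).

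Put $W=\ph/p(y)$. By \eqref{eq:Pi}, $\|\Psi-\Pi\|_{TV}=\frac12\E|W-1|$. Sampling Scheme \ref{ss:smooth} is an independence sampler with proposal $\Psi$ and target $\Pi$, so its iterations cannot increase this distance. The chain almost surely enters $\{W>0\}$, where $\Psi$ and $\Pi$ are equivalent. On that set it is $\Pi$-irreducible and aperiodic. Such a chain converges in total variation from $\Pi$-almost every point \cite[Theorem 4]{rr}. Together with Lemma \ref{le:exact}, this proves (ii).

For (iii), let $\alpha=p(\theta\mid y)q(\theta^*\mid\theta)$ and $\alpha^*=p(\theta^*\mid y)q(\theta\mid\theta^*)$. Let $W$ and $W^*$ come from independent runs at $\theta$ and $\theta^*$. The stationary acceptance rate is $\iint\E\min(\alpha W,\alpha^*W^*)\,d\theta\,d\theta^*$, and
\[
\min(\alpha W,\alpha^*W^*)\ge\min(\alpha,\alpha^*)-\alpha(1-W)_+-\alpha^*(1-W^*)_+ .
\]
Since $\E(1-W)_+=\frac12\E|W-1|$, the loss relative to the exact sampler is at most $\int p(\theta\mid y)\E|W-1|\,d\theta$. Its mean is at most $10\delta$, by Lemma \ref{le:error} averaged over the prior of $\theta$. Sampling Scheme \ref{ss:smooth} is the case of a single parameter value.
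\end{proof}

\begin{proof}[Proof of Theorem \ref{th:noise}]
Take $k$ and $\sigma$ from \eqref{eq:N} for the noise-free model, so that $\E\chi(X)\ge1-2\delta$. If $\varepsilon\ge\sigma$, the true transition densities are bounded by $\Lambda\sigma^{-d}$. Then \eqref{eq:pf} gives mean relative error at most $\delta$ for the ordinary bootstrap filter.

Suppose that $\varepsilon<\sigma$. A noisy trajectory $z$ is a path of the noise-free model with residuals $\eta=\varepsilon\xi$, and the matrix $A(z)$ is the same in both models. Apply \eqref{eq:cov} with $\varphi(x)=f_1(x_1)$, use \eqref{eq:f1}, and average over $\xi$ and $B$. This gives
\[
1-2\delta\le(1+C\tau)\bigl[\Pr\{K(z)\le4k\}+8\Lambda\tau\bigr],
\]
where $z$ follows the noisy prior. If $C_2$ is large enough, then $\Pr\{K(z)>4k\}\le3\delta$. Run Algorithm \ref{al:gen} on the noisy model with threshold $4k$ and jitter radius $\sigma/16$, which leaves $\tau$ unchanged. After increasing $C_3$, Lemma \ref{le:error} gives mean relative error at most $14\delta$. In both cases part (ii) follows from part (i) as before.
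\end{proof}

\begin{proof}[Proof of Lemma \ref{le:qr}]
The scalar equation $v_t-a_{t,i}v_{t-1}=\zeta_t$ can be solved forwards from $v_1=0$, with coefficients $\pm P_i(s,t)$. If no $a_{t,i}$ vanishes, it can also be solved backwards from $v_T=0$, with coefficients $\pm P_i(s,t)^{-1}$. So it has a solution with $|v|\le T\Gamma_i|\zeta|$.

Solve the triangular system $Lv=\eta$ in the order $i=d,\dots,1$. Let $v^{>i}$ denote the coordinates already found. The forcing term for coordinate $i$ has norm at most $|\eta|+\Lambda|v^{>i}|$. Hence
\[
|\eta|+|v^{\ge i}|\le(1+\Lambda T\Gamma_i)(|\eta|+|v^{>i}|),
\]
and the bound follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lyap}]
If the $i$th limit is $\lambda_i$, then $\log P_i(s,t)=(t-s)\lambda_i+o(T)$ uniformly over $s\le t\le T$. Use the first maximum in $\Gamma_i$ when $\lambda_i\le0$, and the second otherwise. This gives $\Gamma_i=e^{o(T)}$. By Lemma \ref{le:qr}, $T^{-1}\log\max(1,\kappa)\to0$ almost surely, and hence in probability. So \eqref{eq:quant} holds with $\kb=e^{o(T)}$.

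For the second statement, $P_1(1,t)\cdots P_i(1,t)$ is the norm of the image, under the derivative of $\Phi^{t-1}$, of the exterior product of the first $i$ basis vectors. Oseledets' theorem \cite{os} states that, for a bounded matrix cocycle with bounded inverse over a probability-preserving map, at almost every point every nonzero vector has an exact finite exponential growth rate. Apply it to each exterior power and take ratios. The conclusion passes to the initial distribution by absolute continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lorenz}]
For $\theta$ near $\theta^0$ the flow has a singular hyperbolic attractor $\mathcal A$ in a common trapping region $U$, and the only equilibrium in $\mathcal A$ is the origin \cite{tucker,mpp}. Let $\mathcal V$ be the vector field. In this proof, constants may depend on $\theta$ and on the trajectory, but not on $T$. We use two known properties.
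\begin{description}
\item[(L1)] Over $\mathcal A$ there is a continuous invariant splitting $E^s\oplus E^{cu}$. The line $E^s$ is contracted exponentially, area in the plane $E^{cu}$ is expanded exponentially, and $\mathcal V\in E^{cu}$ \cite{mpp,appv}. The line field $E^s$ extends continuously and invariantly to a neighbourhood of $\mathcal A$ \cite{am}.
\item[(L2)] Almost every orbit in $U$ meets a compact cross-section $\Sigma$, which avoids the origin and carries a Poincar\'e map defined almost everywhere. Projection $\mathrm{pr}$ along stable curves has null preimages of null sets. It takes the Poincar\'e map to a piecewise expanding interval map $f$ with finitely many branches, on each of which $1/|f'|$ is H\"older. The return time from $u$ is bounded below, and is at most $C\{1+|\log\operatorname{dist}(\mathrm{pr}(u),\mathcal D)|\}$ for a finite set $\mathcal D$ \cite{appv}. For such a map $f$, the images of Lebesgue measure under the iterates $f^j$ have uniformly bounded densities \cite{keller}.
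\end{description}

By (L2), the set of $s$ with $\operatorname{dist}(f^j(s),\mathcal D)<j^{-2}$ has measure at most $Cj^{-2}$. The Borel--Cantelli lemma shows that, for almost every initial point, the $j$th return time is $O(\log j)$. During the first $T$ observation intervals, the gaps between returns are therefore at most $C\log T$.

Fix such an orbit. It converges to $\mathcal A$, so $E^s$ is defined along it from some time on, and we extend $E^s$ to earlier times by invariance. Let $v$ be the norm of $\mathcal V$ in the quotient $\R^3/E^s$, and let $v_t$ be its value at observation $t$. By (L1) and compactness, $v$ is bounded below near $\Sigma\cap\mathcal A$, and hence at all late returns. The linearised flow carries $\mathcal V$ to itself, so $v$ changes by at most a factor $e^{Cs}$ in time $s$. It follows that
\[
T^{-C}\le v_t\le C\qquad(1\le t\le T).
\]

Use orthonormal bases adapted to the invariant flag $E^s\subset E^s+\R\mathcal V\subset\R^3$. By (L1) and continuity, the flow over some fixed time contracts $E^s$ and expands area in $\R^3/E^s$ throughout a neighbourhood of $\mathcal A$. Therefore, for $s\le t$,
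\[
P_1(s,t)\le C,\qquad P_2(s,t)=v_t/v_s,\qquad P_2(s,t)P_3(s,t)\ge1/C .
\]
So $\Gamma_1,\Gamma_2,\Gamma_3\le T^C$ for $T\ge2$. When $\theta$ is part of the state, append the three parameter directions to the flag. Their diagonal entries equal one. In either case Lemma \ref{le:qr} shows that
\[
\sup_{T\ge2}\frac{\log\kappa}{\log T}<\infty
\]
for almost every initial point. By Fubini's theorem this also holds almost surely under the joint prior in (i). An upper $\delta$-quantile of this random variable gives \eqref{eq:quant} with $\kb$ a fixed power of $T$. Theorems \ref{th:main} and \ref{th:noise} now give (i) and (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Write the state as $(v,u)\in\R\times\R^{d-1}$. It starts uniformly on $[0,1]^d$, the coordinate $u$ never changes, and $Y_t\sim N(v_t,1)$. Put $h=2^{-n}$, $n'=n(d-1)$ and $M=2^{n'}$. Divide $[0,1]^{d-1}$ into $M$ cells of side $h$. A member of the family is a bijection $j\mapsto c(j)$ from the cells to the words in $\{0,1\}^{n'}$.

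Fix a smooth function $0\le\beta\le1$, supported in the open unit cube and equal to one on a set of volume at least $0.95$. On the cell $j$ with lower corner $u_j$, let
\[
\phi_i(u)=h^2c_i(j)\,\beta\{(u-u_j)/h\},\qquad i=1,\dots,n',
\]
and let $\phi_i=0$ outside the cube. A \emph{round} for bit $i$ consists of one step $v\mapsto\phi_i(u)$ followed by $2n$ steps $v\mapsto2v$. The dynamics perform $\lceil8\log(20n')\rceil$ rounds for each bit, so $T=O(n^3)$.

Trajectories remain in $[0,1]^d$. We multiply each map by a fixed smooth cutoff that equals one near this cube. The first two derivatives of $\phi_i$ are bounded independently of $n$, so Assumption \ref{as} holds. The Jacobian matrices are upper triangular, with $\Gamma_1\le4^n$ and all other $\Gamma_i=1$. Lemma \ref{le:qr} gives $\kappa\le4^{n+o(n)}$.

Let $I$ be the cell containing $u$. With probability at least $0.95$, the factor $\beta$ equals one at $u$, and every round for bit $i$ then ends at $v=c_i(I)$. Average the final observations of these rounds and compare with $1/2$. This recovers each bit with error probability at most $1/(20n')$. Thus, when the bijection is known, $I$ can be recovered from $Y$ with probability at least $0.9$. An exact posterior draw therefore lies in cell $I$ with probability
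\[
\E\sum_j\Pr(I=j\mid Y)^2\ge\Bigl\{\E\max_j\Pr(I=j\mid Y)\Bigr\}^2\ge0.81 .
\]
The output of the algorithm is independent of the true path given $Y$ and the model. It therefore lies in cell $I$ with probability at least $0.81-0.25>1/2$.

Now choose the bijection uniformly at random. Tell the algorithm the word $c(I)$, the position of $u$ relative to its cell, $v_1$ and the observation errors. These determine $Y$ and are independent of the bijection. Each evaluation reveals at most the word of one cell. Finding $I$ is then a search for a given word in a uniformly random ordering of $M$ words. With $\ell$ evaluations and one final guess, it succeeds with probability at most $(\ell+1)/M$. Hence $\ell\ge M/2-1$.
\end{proof}

\end{document}
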